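# A SHORT PROOF OF THE FINITE-TIME GUARANTEES FOR EXACT-CONSENSUS Q-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact-Consensus Q-learning (ECQ) is a distributed algorithm whose error, at a constant step-size $\alpha$, is bounded by a geometric transient plus an $O(\sqrt\alpha)$ residual. The known proof constructs a nonsmooth Lyapunov norm, splits the error into four processes, and estimates them twice. We replace these steps by one drift inequality for a quadratic form, the inverse of a running Gramian of the switching matrices. The form is known before the next sample is drawn, so the noise cross term vanishes. This gives the original inequality with several of its terms deleted, and exact consensus follows from the same inequality. The argument supplies its own stability constants; a short supplement gives the original inequality for every other valid choice of them. All supporting facts are proved, including stability for large mixing gain.

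## 1 INTRODUCTION

In distributed Q-learning, agents with different rewards seek the optimal Q-function of their average reward by exchanging estimates over a graph (Kar et al., 2013; Lim & Lee, 2025). Anonymous (2027), cited below as [ECQ], combined this task with dynamic average consensus (Freeman et al., 2006) so that the step-size can stay constant. Its main result, [ECQ, Theorem 5.1], bounds the error at every iteration when a family of switching matrices has joint spectral radius (JSR) below one.

The difficulty is that the switching depends on past noise. When the recursion is unrolled, each noise term is multiplied by matrices that depend on it, and martingale orthogonality is lost. A common quadratic Lyapunov function would avoid this problem, but the JSR condition does not provide one. Existing arguments therefore smooth a nonquadratic norm or subtract a filtered copy of the noise. This suggests a question:

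*Can the ordinary quadratic drift argument be used after all?*

It can, because the quadratic form only needs to be known one step in advance. We build such a form from the past switching matrices. The contributions are:

1. A proof of the finite-time bound by one matrix recursion and one scalar inequality (Lemma 5.1 and Theorem 5.1). It needs no smoothing, no decomposition of the error, no estimate of policy differences, and no preliminary moment bound.
2. A supplement showing that the original inequality holds, on its whole step-size range, however its constants are chosen (Proposition 5.2).
3. Short proofs of the two companion results: stability for large mixing gain, with a threshold depending only on the graph and the discount factor (Proposition 5.1), and exact consensus (Corollary 5.1).

Appendices A.1–A.4 contain the whole proof of Theorem 5.1. No result of [ECQ] is assumed.

## 2 RELATED WORK

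Lee (2026) wrote the Q-learning error as an exact switching system, using a linearization of the maximum attributed there to Goyal & Grand-Clément (2023). That paper first applies a piecewise quadratic Lyapunov function of the kind studied by Hu et al. (2011). The resulting residual is not guaranteed to vanish with $\alpha$, so it then turns to a fixed-policy reference filter. Lee & Lim (2026) handled state-dependent noise with a four-term filter decomposition and a separate moment bound, and [ECQ] follows the same scheme. We keep the linearization. From [ECQ] we also take the interpolation between step-sizes and, in Proposition 5.1, the separation into slow and fast variables.

For stochastic approximation that contracts in an arbitrary norm, Chen et al. (2020) smooth the norm by a Moreau envelope. The simplest alternative we know is due to Chandak (2026), who treats diminishing step-sizes with the averaged noise of Bravo & Cominetti (2024). That proof bounds the averaged noise, derives a drift inequality for auxiliary iterates, and closes an induction on second moments. To apply it to ECQ, one must first construct a contracting norm. In our proof, the Gramian takes the place of that construction and the three later steps become one inequality for the error itself. Only Proposition 5.2 uses a filter; its proof shortens the existing argument and is not a new method.

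Our Lyapunov function has classical ancestors. Quadratic forms that depend on the switching history characterize the stability of switched systems (Bliman & Ferrari-Trecate, 2003; Lee & Dullerud, 2006). Inverse covariance matrices serve as Lyapunov functions for Kalman filters, also with random coefficients (Deyst & Price, 1968; Guo, 1990). What we add is an averaged Gramian whose bounds are uniform in $\alpha$, and its use for Q-learning.

## 3 PRELIMINARIES

**Networked Markov Decision Problem.** There are $N$ agents on a connected undirected graph $\mathcal G$ with Laplacian $L$. With $J:=\frac1N\mathbf 1\mathbf 1^\top$, we have $L=L^\top\succeq0$, $JL=LJ=0$ and $\operatorname{range}L=\ker J$. The state and action spaces $\mathcal S,\mathcal A$ are finite, the discount factor is $\gamma\in(0,1)$, and agent $i$ has reward $r^i(s,a,s')$.

The agents share i.i.d. samples $\xi_k=(s_k,a_k,s_k')$, where $(s_k,a_k)$ has a strictly positive law $d$ and $s_k'\sim P(\cdot\mid s_k,a_k)$. As in [ECQ], the initial condition is deterministic, and it and all problem data are independent of $\alpha$. Each $\mathcal F_k:=\sigma(\xi_0,\dots,\xi_{k-1})$ is finite, so measurability and integrability are automatic.

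**Bellman Operators and Notation.** Let $R^i(s,a)$ be the expected reward of agent $i$, and put $R:=\frac1N\sum_iR^i$, $D:=\operatorname{diag}(d)$ and $V_Q(s):=\max_aQ(s,a)$. The team-optimal $Q^*$ is the unique solution of $Q=R+\gamma PV_Q$. For a stochastic policy $\mu$, set $(\Pi^\mu Q)(s):=\sum_a\mu(a\mid s)Q(s,a)$.

Bold vectors are stacked over agents. For a joint policy $\boldsymbol\mu$, put $\boldsymbol\Pi^{\boldsymbol\mu}:=\operatorname{diag}(\Pi^{\mu^1},\dots,\Pi^{\mu^N})$. Let the rows of $U$ be an orthonormal basis of $\mathbf 1^\perp$, so that $U^\top U=I-J$, and define
$$
\mathbf D:=I_N\otimes D,\quad \mathbf P:=I_N\otimes P,\quad \mathbf L:=L\otimes I,\quad \mathbf J:=J\otimes I,\quad \mathbf U:=U\otimes I,\quad \mathbf S:=\mathbf{DL}.
$$
The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm.

## 4 EXACT-CONSENSUS Q-LEARNING

### 4.1 The Algorithm

Agent $i$ stores three tables $W^i,Q^i,Z^i$. At step $k$, let $W,Q,Z\in\mathbb R^N$ list the agents' entries at $(s_k,a_k)$, and let $r(\xi_k)$ list their rewards. Given a mixing gain $\kappa>0$, ECQ makes the simultaneous updates
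$$
\begin{aligned}
W&\leftarrow W+\alpha\,[\,r(\xi_k)+\gamma\mathbf V_{\mathbf Q_k}(s_k')-(I+L)W\,],\\
Q&\leftarrow Q+\alpha\kappa\,[\,W-(I+L)Q-LZ\,],\\
Z&\leftarrow Z+\alpha\kappa\,[\,LQ\,].
\end{aligned}\tag{1}
$$
No other entry changes. We abbreviate this as $\Omega_{k+1}=\Omega_k+\alpha f(\Omega_k,\xi_k)$, where $\Omega:=\operatorname{col}(\mathbf W,\mathbf Q,\mathbf Z)$.

### 4.2 Equilibrium of the Mean Dynamics

Averaging $f$ over the sample gives
$$
\bar f(\Omega)=\begin{bmatrix}\mathbf D[\mathbf R+\gamma\mathbf P\mathbf V_{\mathbf Q}-(I+\mathbf L)\mathbf W]\\ \kappa\mathbf D[\mathbf W-(I+\mathbf L)\mathbf Q-\mathbf{LZ}]\\ \kappa\mathbf{DLQ}\end{bmatrix}.\tag{2}
$$
The next statement, proved in Appendix A.1, identifies the point from which errors are measured.

**Proposition 4.1.** *The map $\bar f$ has exactly one zero $\Omega_\infty$ with $\mathbf{JZ}_\infty=\mathbf{JZ}_0$. It satisfies $\mathbf Q_\infty=\mathbf 1\otimes Q^*$.*

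### 4.3 Switching System Formulation

Put $T:=\operatorname{diag}(I,I,\mathbf U)$ and
$$
H_{\boldsymbol\mu}:=\begin{bmatrix}-(\mathbf D+\mathbf S)&\gamma\mathbf{DP}\boldsymbol\Pi^{\boldsymbol\mu}&0\\ \kappa\mathbf D&-\kappa(\mathbf D+\mathbf S)&-\kappa\mathbf S\\ 0&\kappa\mathbf S&0\end{bmatrix}.
$$
The error and the mode matrices of [ECQ, equation 18] are
$$
X_k:=T(\Omega_k-\Omega_\infty),\qquad A_{\boldsymbol\mu}(\alpha):=I+\alpha TH_{\boldsymbol\mu}T^\top.\tag{3}
$$
In particular, $\|\mathbf Q_k-\mathbf 1\otimes Q^*\|\le\|X_k\|$, so every bound on $X_k$ also bounds the Q-error. Appendix A.2 proves the following.

**Lemma 4.1.** *There are $\mathcal F_k$-measurable joint policies $\boldsymbol\mu_k$, and constants $\sigma_0,\sigma_1\ge0$ independent of $\alpha$, such that*
$$
X_{k+1}=A_{\boldsymbol\mu_k}(\alpha)X_k+\alpha\eta_{k+1},\qquad
\mathbb E[\eta_{k+1}\mid\mathcal F_k]=0,\qquad
\mathbb E[\|\eta_{k+1}\|^2\mid\mathcal F_k]\le\sigma_0^2+\sigma_1^2\|X_k\|^2.\tag{4}
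$$

From now on, $\sigma_0,\sigma_1$ are any constants for which (4) holds.

## 5 FINITE-TIME CONVERGENCE GUARANTEES

We first turn the JSR condition into a sequence of quadratic norms. We then measure $X_k$ in the $k$th norm.

### 5.1 Joint Spectral Radius Analysis

**Definition 5.1.** *Let $\mathcal A_\alpha$ be the finite set of matrices $A_{\boldsymbol\pi}(\alpha)$ with $\boldsymbol\pi$ deterministic. Let $m_\ell(\alpha)$ be the largest norm of a product of $\ell$ of them, with $m_0=1$. The JSR is $\rho(\mathcal A_\alpha):=\lim_\ell m_\ell(\alpha)^{1/\ell}$. Given $\bar\alpha$, call a pair $(c,K)$ with $c>0$ admissible if*
$$
m_\ell(\alpha)\le K(1-c\alpha)^\ell\qquad\text{for all }\ell\ge0,\ 0<\alpha\le\bar\alpha.\tag{5}
$$

Allowing stochastic policies does not increase $m_\ell$. Indeed, the norm of a product is convex in each action distribution of each factor separately, so these distributions can be replaced one at a time by point masses without decreasing it. The same reasoning covers factors in the convex hull of $\mathcal A_\alpha$. Hence the admissible pairs are exactly those satisfying the conclusion of [ECQ, Lemma 5.2]. Taking $\ell=0,1$ shows that $K\ge1$ and $c\bar\alpha\le1$.

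The main theorem assumes $\rho(\mathcal A_{\bar\alpha})<1$. The next proposition, proved in Appendix A.6, serves only to show that this hypothesis can be met.

**Proposition 5.1.** *Let $\Delta$ be the maximum degree of $\mathcal G$. There are $C_{\mathcal G},\epsilon>0$, depending only on $\mathcal G$, such that $\rho(\mathcal A_\alpha)<1$ whenever*
$$
\kappa>\frac{C_{\mathcal G}}{1-\gamma},\qquad 0<\alpha\le\min\Big\{\frac1{1+\Delta},\frac\epsilon\kappa\Big\}.
$$

Now suppose $\rho(\mathcal A_{\bar\alpha})<1$. Fix any $\bar\beta\in(\rho(\mathcal A_{\bar\alpha}),1)$ and set
$$
c:=\frac{1-\bar\beta}{\bar\alpha},\qquad K^2:=\sum_{\ell\ge0}\bar\beta^{-2\ell}m_\ell(\bar\alpha)^2.\tag{6}
$$
The series converges by the root test. For $0<\alpha\le\bar\alpha$ and any sequence of joint policies $\boldsymbol\mu_k$, put
$$
B_k:=\frac{A_{\boldsymbol\mu_k}(\bar\alpha)}{\bar\beta},\qquad \tau:=\frac{\alpha\bar\beta}{\bar\alpha(1-c\alpha)},
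$$
and define the averaged Gramian
$$
G_0:=I,\qquad G_{k+1}:=(1-\tau)G_k+\tau\,(I+B_kG_kB_k^\top).\tag{7}
$$
Its two properties are proved in Appendix A.3.

**Lemma 5.1.** *The matrices $G_k$ are positive definite, and the norms $|x|_k:=\|G_k^{-1/2}x\|$ satisfy*
$$
|x|_k\le\|x\|\le K|x|_k,\qquad |A_{\boldsymbol\mu_k}(\alpha)x|_{k+1}\le(1-c\alpha)|x|_k.\tag{8}
$$
*In particular, the pair (6) is admissible.*

### 5.2 Finite-Time Convergence Analysis

We first record the inequalities to be proved. For an admissible pair, [ECQ] defines $\beta:=1-c\alpha/2$, $L_\Pi:=\sup_{\boldsymbol\mu,\boldsymbol\nu}\|\mathbf{DP}(\boldsymbol\Pi^{\boldsymbol\mu}-\boldsymbol\Pi^{\boldsymbol\nu})\|$ and, in terms of $g:=\gamma KL_\Pi/c$,
$$
C_0:=1+4K^2(1+g^2),\qquad C_1:=\frac{4K^2(1+g^2)}c,\qquad \alpha_0:=\min\Big\{\bar\alpha,\frac1{2C_1\sigma_1^2}\Big\},
$$
where $1/0=\infty$. Its Proposition 5.2 and Theorem 5.1 assert, for $0<\alpha\le\alpha_0$ and all $k\ge0$, that
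$$
\mathbb E\|X_k\|^2\le M_\alpha:=2C_0\|X_0\|^2+2C_1\alpha\sigma_0^2,\tag{9}
$$
$$
\mathbb E\|X_k\|\le K\beta^k\|X_0\|+\alpha\gamma K^2L_\Pi k\beta^{k-1}\|X_0\|+(1+2g)K\sqrt{\frac{2\alpha}c}\,\big(\sigma_0^2+\sigma_1^2M_\alpha\big)^{1/2}.\tag{10}
$$
Both follow from a single estimate, proved in Appendix A.4.

**Theorem 5.1 (Finite-time error bound).** *Suppose $\rho(\mathcal A_{\bar\alpha})<1$ for some $\bar\alpha\in(0,1)$, and take the admissible pair (6). If $0<\alpha\le\bar\alpha$ and $4\alpha K^2\sigma_1^2\le c$, then for all $k\ge0$,*
$$
\mathbb E\|X_k\|^2\le K^2\beta^{2k}\|X_0\|^2+\frac{2\alpha}{c}K^2\sigma_0^2.\tag{11}
$$
*Consequently, (9) and (10) hold for all $0<\alpha\le\alpha_0$, and (10) remains true with every term containing $L_\Pi$ or $\sigma_1$ deleted.*

The pair (6) is among those allowed by the proof in [ECQ]. That proof has the same $c$ and leaves $K$ as an unspecified product of norm-equivalence constants, for which our $K$ is a valid value. Smaller admissible values of $K$ may exist, however, and Theorem 5.1 does not cover them. The following supplement does. Its proof, in Appendix A.5, is independent of Theorem 5.1.

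**Proposition 5.2 (Arbitrary constants).** *For every admissible pair, every $0<\alpha\le\alpha_0$ and every $k\ge0$, inequality (9) holds and*
$$
\big(\mathbb E\|X_k\|^2\big)^{1/2}\le K(1-c\alpha)^k\|X_0\|+(1+g)K\sqrt{\frac\alpha c}\,\big(\sigma_0^2+\sigma_1^2M_\alpha\big)^{1/2}.\tag{12}
$$
*In particular, (10) holds.*

The residual in (11) vanishes when $\sigma_0=0$, and this case gives exact consensus. Define $\tilde X_k$ and $\tilde{\mathcal A}_\alpha$ by replacing $T$ in (3) with $\tilde T:=\operatorname{diag}(\mathbf U,\mathbf U,\mathbf U)$. Let $\bar Q_k:=\frac1N\sum_iQ_k^i$. Appendix A.7 proves the following, which contains [ECQ, Corollary 5.1].

**Corollary 5.1 (Exact consensus).** *Suppose that the differences $r^i-r^j$ do not depend on $s'$, and that $\rho(\tilde{\mathcal A}_{\bar\alpha})<1$ for some $\bar\alpha\in(0,1)$. Then there are $\tilde c,\tilde K,\tilde\alpha_0>0$ such that, for $0<\alpha\le\tilde\alpha_0$ and $k\ge0$,*
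$$
\mathbb E\max_i\|Q_k^i-\bar Q_k\|_\infty\le\tilde K(1-\tilde c\alpha/2)^k\|\tilde X_0\|.
$$
*Such an $\bar\alpha$ exists whenever $\kappa>2C_{\mathcal G}$.*

## 6 CONCLUSIONS

The finite-time bound for ECQ follows from a quadratic drift inequality once the quadratic form is allowed to follow the switching sequence. The same inequality gives moment boundedness, the $O(\sqrt\alpha)$ residual, and exact consensus. The argument uses only the recursion (4), the JSR condition, and the form $I+\alpha H$ of the modes with $H$ affine in the policy, so it applies to other algorithms with this structure. We have not tried to optimize the dependence on the dimension or the discount factor.

## A APPENDIX

### A.1 Proof of Proposition 4.1

The third block of (2) vanishes exactly when $\mathbf Q=\mathbf 1\otimes Q$ for some table $Q$. The first block then vanishes exactly when
$$
\mathbf W=(I+\mathbf L)^{-1}(\mathbf R+\mathbf 1\otimes\gamma PV_Q),
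$$
in which case $\mathbf{JW}=\mathbf 1\otimes(R+\gamma PV_Q)$. The second block requires $\mathbf{LZ}=\mathbf W-\mathbf Q$. This is solvable exactly when $\mathbf J(\mathbf W-\mathbf Q)=0$, that is, when $Q=Q^*$. Prescribing $\mathbf{JZ}$ makes the solution unique. □

### A.2 Proof of Lemma 4.1

For any tables $Q,Q'$ and any state $s$,
$$
\min_a(Q-Q')(s,a)\le V_Q(s)-V_{Q'}(s)\le\max_a(Q-Q')(s,a).
$$
Hence $V_Q-V_{Q'}=\Pi^\mu(Q-Q')$ for some stochastic policy $\mu$. Applying this to each agent in (2) shows that, for any $\Omega,\Omega'$, there is a joint policy $\boldsymbol\mu$ with
$$
\bar f(\Omega)-\bar f(\Omega')=H_{\boldsymbol\mu}(\Omega-\Omega').\tag{13}
$$

Since $JL=0$, the update (1) preserves $\mathbf{JZ}_k$. Thus $\mathbf J(\mathbf Z_k-\mathbf Z_\infty)=0$ and $\Omega_k-\Omega_\infty=T^\top X_k$. Applying (13) to $\Omega_k,\Omega_\infty$ gives the recursion in (4), with the conditionally centered noise
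$$
\eta_{k+1}:=T\big(f(\Omega_k,\xi_k)-\bar f(\Omega_k)\big).
$$

The finitely many maps $f(\cdot,\xi)$ are built from affine maps and maxima and do not involve $\alpha$. They therefore share a Lipschitz constant $\Lambda$, and
$$
\|Tf(\Omega_k,\xi_k)\|\le f_0+\Lambda\|X_k\|,\qquad f_0:=\max_\xi\|f(\Omega_\infty,\xi)\|.
$$
A variance is at most the second moment, so $\sigma_0^2=2f_0^2$ and $\sigma_1^2=2\Lambda^2$ suffice. □

### A.3 Proof of Lemma 5.1

Consider all finite sums
$$
I+M_1M_1^\top+(M_1M_2)(M_1M_2)^\top+\dots+(M_1\cdots M_\ell)(M_1\cdots M_\ell)^\top,\qquad\ell\ge0,
$$
where each $M_j$ has the form $A_{\boldsymbol\mu}(\bar\alpha)/\bar\beta$. By (6), each sum lies between $I$ and $K^2I$. The affine map $G\mapsto I+B_kGB_k^\top$ sends each such sum to another, so it preserves their convex hull.

Write $q:=1-c\alpha$ and $t:=\alpha/\bar\alpha$. Then $q=1-t+t\bar\beta$ and $\tau=t\bar\beta/q\in(0,1]$. By (7), every $G_k$ lies in the convex hull above. Hence $I\preceq G_k\preceq K^2I$, which is the first part of (8).

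For the second part, (3) gives
$$
A:=A_{\boldsymbol\mu_k}(\alpha)=(1-t)I+tA_{\boldsymbol\mu_k}(\bar\alpha)=q\,[(1-\tau)I+\tau B_k].
$$
Convexity of $y\mapsto y^\top G_ky$, applied between the points $y$ and $B_k^\top y$, yields
$$
AG_kA^\top\preceq q^2\big[(1-\tau)G_k+\tau B_kG_kB_k^\top\big]\preceq q^2G_{k+1}.
$$
Thus $C:=G_{k+1}^{-1/2}AG_k^{1/2}$ satisfies $CC^\top\preceq q^2I$, and $|Ax|_{k+1}=\|CG_k^{-1/2}x\|\le q|x|_k$. Iterating (8) along an arbitrary policy sequence gives (5). □

### A.4 Proof of Theorem 5.1

Run (7) along the policies $\boldsymbol\mu_k$ of Lemma 4.1, and put $e_k:=\mathbb E|X_k|_k^2$. The matrix $G_{k+1}$ depends only on $\boldsymbol\mu_0,\dots,\boldsymbol\mu_k$, so it is $\mathcal F_k$-measurable. The cross term in $|X_{k+1}|_{k+1}^2$ therefore has mean zero. By (4) and (8),
$$
\begin{aligned}
e_{k+1}&=\mathbb E|A_{\boldsymbol\mu_k}(\alpha)X_k|_{k+1}^2+\alpha^2\,\mathbb E|\eta_{k+1}|_{k+1}^2\\
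&\le\big((1-c\alpha)^2+\alpha^2K^2\sigma_1^2\big)e_k+\alpha^2\sigma_0^2\\
&\le\beta^2e_k+\alpha^2\sigma_0^2.
\end{aligned}
$$
The last step uses $\beta^2-(1-c\alpha)^2=c\alpha(1-\tfrac34c\alpha)\ge c\alpha/4\ge\alpha^2K^2\sigma_1^2$.

Since $e_0=\|X_0\|^2$ and $1-\beta^2\ge c\alpha/2$, iteration gives
$$
e_k\le\beta^{2k}\|X_0\|^2+\frac{2\alpha\sigma_0^2}{c}.
$$
Together with $\mathbb E\|X_k\|^2\le K^2e_k$, this is (11).

Finally, $C_1\ge4K^2/c$ and $C_0\ge K^2$. So every $\alpha\le\alpha_0$ meets the step-size condition, and (11) implies (9). Taking square roots in (11) gives
$$
\mathbb E\|X_k\|\le K\beta^k\|X_0\|+K\sqrt{2\alpha/c}\;\sigma_0,
$$
which is (10) with nonnegative terms deleted. □

### A.5 Proof of Proposition 5.2

We use the reference filter of Lee (2026), started at zero as in Chandak (2026). Write $q:=1-c\alpha$ and $A_k:=A_{\boldsymbol\mu_k}(\alpha)$. Fix one matrix $B\in\mathcal A_\alpha$. It differs from $A_k$ in a single block, so $\|A_k-B\|\le\alpha\gamma L_\Pi$. With $\Xi_k:=\alpha\sum_{t<k}B^{k-1-t}\eta_{t+1}$, we have
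$$
X_{k+1}-\Xi_{k+1}=A_k(X_k-\Xi_k)+(A_k-B)\Xi_k.
$$
Unrolling and using (5) gives, on every sample path,
$$
\|X_k\|\le Kq^k\|X_0\|+\|\Xi_k\|+g\,c\alpha\sum_{t<k}q^{k-1-t}\|\Xi_t\|.
$$

Fix $n$, and put $M:=\max_{k\le n}\mathbb E\|X_k\|^2<\infty$ and $\sigma^2:=\sigma_0^2+\sigma_1^2M$. For $k\le n$, orthogonality of martingale differences gives
$$
\mathbb E\|\Xi_k\|^2\le\frac{\alpha^2K^2\sigma^2}{1-q^2}\le\frac{\alpha K^2\sigma^2}{c}.
$$
Minkowski's inequality then yields
$$
\big(\mathbb E\|X_k\|^2\big)^{1/2}\le Kq^k\|X_0\|+(1+g)K\sqrt{\alpha/c}\;\sigma.\tag{14}
$$

Square (14) and maximize over $k\le n$. Since $2(1+g)^2K^2/c\le C_1$ and $C_1\alpha\sigma_1^2\le\frac12$,
$$
M\le2K^2\|X_0\|^2+C_1\alpha\sigma_0^2+\tfrac12M.
$$
Hence $M\le M_\alpha$ for every $n$, which is (9). Substituting this in (14) gives (12), and (12) implies (10) term by term. □

### A.6 Proof of Proposition 5.1

We exhibit a norm that every mode contracts.

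**Constants of the graph.** On $\mathbb R^N\times\mathbf 1^\perp$, define
$$
F(x,y):=(-(I+L)x-Ly,\;Lx).
$$
In an eigenbasis of $L$, this map splits into the scalar $-1$ and blocks $\begin{bmatrix}-1-\lambda&-\lambda\\ \lambda&0\end{bmatrix}$ with $\lambda>0$. Each block has negative trace and positive determinant. So all eigenvalues of $F$ have negative real part, and $I+\epsilon F$ has spectral radius below one for some $\epsilon>0$.

The norm $|v|:=\sum_{n\ge0}\|(I+\epsilon F)^nv\|$ satisfies $|(I+\epsilon F)v|=|v|-\|v\|\le(1-\omega\epsilon)|v|$ for some $\omega>0$. By convexity,
$$
|(I+tF)v|\le(1-\omega t)|v|,\qquad0\le t\le\epsilon.\tag{15}
$$
Rescale this norm so that $\|F^{-1}v\|_\infty\le|v|$, and choose $b$ with $|(u,0)|\le b\|u\|_\infty$ for all $u$. Set $C_{\mathcal G}:=2b(1+\Delta)/\omega$.

**The norm.** Write $T^\top X=\operatorname{col}(u,x,y)$. For $j=(s,a)$, let $u_j,x_j\in\mathbb R^N$ and $y_j\in\mathbf 1^\perp$ list the agents' entries at $j$, and put
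$$
v_j:=F(x_j,y_j)+(u_j,0).
$$
With $L^\dagger$ the pseudoinverse of $L$, we have $F(Ju_j,L^\dagger u_j)=-(u_j,0)$. Hence $F^{-1}v_j=(x_j-Ju_j,\,y_j-L^\dagger u_j)$, and
$$
\|x_j-Ju_j\|_\infty\le|v_j|.\tag{16}
$$
The pairs $(u_j,v_j)$ determine $X$. So, with $\delta:=1-\gamma$, the following is a norm:
$$
p(X):=\max_j\max\{\|u_j\|_\infty,\ |v_j|/\delta\}.
$$

**One step.** Let $p(X)\le1$. By (16), $\|x\|_\infty\le1+\delta$, so $w:=\gamma\mathbf P\boldsymbol\Pi^{\boldsymbol\mu}x$ satisfies
$$
\|w\|_\infty\le\theta:=\gamma(1+\delta)=1-\delta^2<1.
$$
With $h:=\alpha d(j)$, the coordinates of $A_{\boldsymbol\mu}(\alpha)X$ are
$$
u_j^+=(I-h(I+L))u_j+hw_j,\qquad v_j^+=(I+h\kappa F)v_j+(u_j^+-u_j,0).
$$
The second identity holds because $(x_j^+,y_j^+)=(x_j,y_j)+h\kappa v_j$.

Since $h(1+\Delta)\le1$, the matrix $I-h(I+L)$ is nonnegative with row sums $1-h$. Also $\|u_j^+-u_j\|_\infty\le2h(1+\Delta)$. Since $h\kappa\le\epsilon$, (15) applies, and we obtain
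$$
\|u_j^+\|_\infty\le1-h(1-\theta),\qquad |v_j^+|/\delta\le1-h\omega\,(\kappa-C_{\mathcal G}/\delta).
$$
For $\kappa>C_{\mathcal G}/\delta$, both bounds are below one, uniformly in $j$ and $\boldsymbol\mu$. Hence $\rho(\mathcal A_\alpha)<1$. □

### A.7 Proof of Corollary 5.1

Put $\Omega_k':=\Omega_k-\tilde T^\top\tilde X_k$. Each block of $\Omega_k'$ differs from the corresponding block of $\Omega_\infty$ by a table common to all agents. By hypothesis, $r(s,a,s')-\mathbf R(s,a)$ is a multiple of $\mathbf 1$. So, modulo multiples of $\mathbf 1$, the three brackets in (1) evaluated at $\Omega_k'$ equal
$$
\mathbf R(s,a)-(I+L)\mathbf W_\infty(s,a),\qquad \mathbf W_\infty(s,a)-L\mathbf Z_\infty(s,a),\qquad 0.
$$
These are themselves multiples of $\mathbf 1$ by Appendix A.1. Hence $\tilde Tf(\Omega_k',\xi)=0$ for every $\xi$.

Apply (13) and the Lipschitz bound of Appendix A.2 to $\Omega_k,\Omega_k'$. For some $\mathcal F_k$-measurable $\tilde{\boldsymbol\mu}_k$, they give
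$$
\tilde T\bar f(\Omega_k)=\tilde TH_{\tilde{\boldsymbol\mu}_k}\tilde T^\top\tilde X_k,\qquad \|\tilde Tf(\Omega_k,\xi_k)\|\le\Lambda\|\tilde X_k\|.
$$
Thus $\tilde X_k$ satisfies (4) for the modes defined by $\tilde T$, with $\sigma_0=0$ and $\sigma_1=\Lambda$. Appendices A.3 and A.4 do not depend on the choice of $T$. With $\tilde c,\tilde K$ defined by (6) for $\tilde{\mathcal A}_{\bar\alpha}$, they give
$$
\mathbb E\|\tilde X_k\|\le\tilde K(1-\tilde c\alpha/2)^k\|\tilde X_0\|
\qquad\text{for }0<\alpha\le\tilde\alpha_0:=\min\Big\{\bar\alpha,\frac{\tilde c}{4\tilde K^2\Lambda^2}\Big\}.
$$
The bound follows because $\max_i\|Q_k^i-\bar Q_k\|_\infty\le\|\mathbf{UQ}_k\|\le\|\tilde X_k\|$.

For the last assertion, repeat Appendix A.6 with $\tilde T$ in place of $T$ and with $\delta:=\frac12$. Now $Ju_j=0$, so (16) gives $\|x\|_\infty\le\frac12$. The input $w$ is replaced by $(I-\mathbf J)w$, whose maximum norm is at most $2\gamma\|x\|_\infty\le\gamma$. The one-step estimates therefore hold with $\theta=\gamma$, and they give a contraction when $\kappa>2C_{\mathcal G}$. □
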